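# SHARP EXPONENTS FOR NOISE CANCELLATION BY JOINT DATA ORDERING IN SMOOTHED FINITE-SUM MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint data ordering gives each of $M$ objectives its own order of $K$ samples and chooses the orders together, so that gradient noise cancels. Worst-case vector balancing leaves an error of order $1/M$ that does not decrease with $K$. We study the best possible cancellation for fixed objective weights, when arbitrary bounded noise in a fixed dimension $d$ receives a Gaussian perturbation of any fixed size. For fixed $M\ge3$ and an update that reduces the noise modulo a lattice, the optimal balancing error is $K^{-(M-1)/d+o(1)}$. Separately chosen orders cannot beat $K^{-1/d+o(1)}$. For the unmodified update with equal weights, $M\to\infty$ and $\log K\le M^{1/6}$, the optimal error is exponentially small in $M$, and we find the exponent. The first result rests on a threshold theorem for zero-sum partitions of random elements of a finite abelian group. Our results concern the existence of orders and do not give an efficient algorithm.

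## 1 INTRODUCTION

A finite-sum multi-objective problem has the form

$$\min_{w\in\mathbb R^d}\ [\mathcal L_1(w),\dots,\mathcal L_M(w)],\qquad \mathcal L_m(w)=\frac1K\sum_{k=1}^K\ell_m(w,\xi_k).\tag{1}$$

The JoGBa method (Anonymous) assigns a different sample order to each objective and selects these orders jointly. Its premise is that one objective's noise can offset another's. Its analysis is expressed through an assumed balancing constant $A$, which leaves a basic question open: how small can joint ordering make this constant?

For worst-case data, equal weights and fixed dimension, the answer is of order $1/M$. The colorful Steinitz lemma gives the upper bound (Oertel et al., 2024; Bárány, 2024), and a single outlying sample gives the lower bound. However, every sample has $K^{M-1}$ possible sets of partners. On generic data, its best partners should leave an error near $K^{-(M-1)/d}$. The difficulty is that an epoch must use every sample exactly once, so all samples need such partners simultaneously.

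We show that this requirement costs nothing in the exponent, in two regimes. Throughout, the weights and dimension are fixed, the noise is bounded plus Gaussian, and statements hold with high probability. The contributions are as follows.

- **Fixed $M\ge3$.** Modulo a lattice of spacing $\Theta(1/\log K)$, the optimal error is $K^{-(M-1)/d+o(1)}$. The exponent is $0$ for a shared order and at most $1/d$ for separate orders (Theorem 3.3).
- **A threshold theorem.** In an abelian group of order at most $K^{M-1}e^{-(\log K)^{2/3}}$, $M\ge3$ random lists of length $K$ with total sum zero can be arranged into $K$ zero-sum tuples. The exponent $M-1$ is optimal (Theorem 3.4). The standard second-moment argument stops at $M-2$.
- **Large $M$.** With equal weights and $\log K\le M^{1/6}$, no lattice reduction is needed. The optimal error is $(K!)^{-(1+o(1))M/((K-1)d)}$ (Theorem 3.6).

## 2 RELATED WORKS

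### 2.1 Data Ordering and Vector Balancing

GraB (Lu et al., 2022) orders samples by vector balancing, and Cha et al. (2023) prove worst-case lower bounds for permutation-based SGD. Cooper et al. (2023) coordinate the orders of several workers and obtain a speedup linear in their number. Kim et al. (2025) use orders that balance the gradients at the optimum, as we do in Corollary 3.7(ii). The Euclidean Steinitz constant was recently shown to be $\Theta(\sqrt d)$ (OpenAI, 2026). These worst-case balancing bounds do not improve with $K$.

We keep the weights fixed because weights computed from the current stochastic gradients can introduce bias (Zhou et al., 2022). Recovering a vector from its residue and a nearby reference is an established device, used in optimization by Lu & De Sa (2020).

### 2.2 Random Matchings and Partitions

For $M=2$, joint ordering is a geometric matching problem (Ajtai et al., 1984). For $K=2$, it is random number partitioning, where exponentially small errors are known (Karmarkar et al., 1986; Costello, 2009; Turner et al., 2020). Theorem 3.6 extends that exponent to $K$ parts and smoothed data. Its proof uses a random subset-sum lemma in the spirit of Lueker (1998).

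Theorem 3.4 asks for a perfect matching in a sparse random hypergraph. The threshold theorems of Johansson et al. (2008) and Frankston et al. (2021) assume independent edges, whereas our edges are determined by only $MK$ labels. Müyesser & Pokrovskiy (2025) treat zero-sum triples in random subsets of a group of order $n$. Their theorem covers nonabelian groups and perturbed subsets, but requires subsets of size $n^{1-c}$ for a small constant $c$. For random lists in abelian groups, we reach $n^{1/2+o(1)}$.

The second-moment calculation for $n\ll K^{M-2}$ appears in the analysis of split-and-mix protocols (Balle et al., 2020). We reuse it for Theorem 3.6. For Theorem 3.4, we combine a Fourier expansion like that of Eberhard et al. (2019) with a non-vanishing argument. The latter is inspired by the Kirkwood–Salsburg equations and zero-free partition functions (Ruelle, 1969; Barvinok, 2016).

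## 3 PROPOSED METHOD

### 3.1 Joint Orders and Their Balancing Error

Let $x_{m,k}\in\mathbb R^d$ be the gradient noise of sample $k$ for objective $m$, and let $\bar x_m$ be the mean of row $m$ of this table. Fix positive weights $\lambda_m$ summing to one. A *joint order* $\pi=(\pi^1,\dots,\pi^M)$ consists of $M$ permutations of $[K]$. Its noise at step $k$ is

$$e_k=\sum_{m=1}^M\lambda_m\big(x_{m,\pi^m(k)}-\bar x_m\big).$$

Write $[y]_h$ for the coordinatewise reduction of $y$ modulo $h$ into $[-h/2,h/2)^d$.

**Definition 3.1 (Balancing error).** The plain and wrapped errors of $\pi$ are

$$A(\pi)=\max_k\Big\|\sum_{i\le k}e_i\Big\|_\infty,\qquad A_h(\pi)=\max_k\Big\|\sum_{i\le k}[e_i]_h\Big\|_\infty .$$

An order is *shared* if all $\pi^m$ coincide. An ordering rule is *separate* if $\pi^m$ depends only on row $m$ and on a common random seed independent of the table.

### 3.2 Plain and Wrapped Updates

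Put $\mathcal L_\lambda=\sum_m\lambda_m\mathcal L_m$. We repeat one joint order in every epoch and let $g_s$ be the weighted stochastic gradient at iteration $s$. The two updates are

$$w_{s+1}=w_s-\alpha\hat g_s,\qquad \hat g_s=g_s\ \ \text{(plain)},\qquad \hat g_s=c_s+[g_s-c_s]_h\ \ \text{(wrapped)}.$$

Here $c_s$ is a rough prediction of the full gradient, such as $\hat g_{s-1}$. When the prediction is accurate to well within $h/2$, wrapping removes any part of the noise that lies in $h\mathbb Z^d$. It needs one extra stored vector.

### 3.3 Theoretical Analysis

**Assumption 3.2 (Smoothed noise).** We have $x_{m,k}=a_{m,k}+\sigma g_{m,k}$. The $a_{m,k}$ are arbitrary deterministic vectors with $\|a_{m,k}\|_\infty\le1$, and the $g_{m,k}$ are independent $N(0,I_d)$. Both $d$ and $\sigma\in(0,1]$ are fixed.

All asymptotic statements below are uniform in the $a_{m,k}$.

**Theorem 3.3.** *Under Assumption 3.2, fix $M\ge3$ and $\lambda$, and set $h=\sigma\min_m\lambda_m/\log K$. Each of the following holds with probability $1-o(1)$ as $K\to\infty$.*

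*(a) Every shared order has $A_h\ge h/16$.*

*(b) Any given separate rule has $A_h\ge hK^{-1/d}/\log K$.*

*(c) The best joint order satisfies*

$$\frac{h}{\log K}\,K^{-(M-1)/d}\ \le\ \min_\pi A_h(\pi)\ \le\ 2dMh\,e^{(\log K)^{2/3}}K^{-(M-1)/d}.$$

Proof is in Appendix A.1. For example, three scalar objectives admit a joint order with wrapped error $K^{-2+o(1)}$. The upper bound comes from the next theorem, proved in Appendix A.2. A *tuple* contains one position from each row of $[M]\times[K]$.

**Theorem 3.4.** *Fix $M\ge3$. Let $\Gamma$ be an abelian group of order $n\le K^{M-1}e^{-(\log K)^{2/3}}$. Label $[M]\times[K]$ by independent uniform elements of $\Gamma$, conditioned on total sum zero. With probability $1-K^{-\omega(1)}$, the positions can be partitioned into $K$ tuples whose labels each sum to zero.*

The exponent is optimal. If $n/K^{M-1}\to\infty$, a union bound shows that, with high probability, a given position lies in no zero-sum tuple.

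**Remark 3.5.** Theorem 3.3(c) is false without wrapping. Let $d=1$, let $a_{1,k}=(-1)^k$, and let all other $a_{m,k}$ vanish. By the triangle inequality in $\ell_2$, every order has root-mean-square noise at least $\lambda_1-\sigma-o(1)$, with high probability.

This obstruction disappears when there are many objectives.

**Theorem 3.6.** *Under Assumption 3.2, let $\lambda_m=1/M$, $M\to\infty$ and $2\le K\le\exp(M^{1/6})$. Put $\kappa=(K!)^{1/(K-1)}$. With probability $1-o(1)$,*

$$\min_\pi A(\pi)=\kappa^{-(1+o(1))M/d}.$$

*Any given separate rule has $A\ge K^{-1/d}/(M\log M)$ with probability $1-o(1)$.*

Proof is in Appendix A.3.

To obtain convergence rates, take $\ell_m(w,\xi_k)=\ell^0_{m,k}(w)+\sigma\langle g_{m,k},w\rangle$, with deterministic $L$-smooth functions $\ell^0_{m,k}$. Suppose that

$$a_{m,k}(w)=\nabla\ell^0_{m,k}(w)-\frac1K\sum_j\nabla\ell^0_{m,j}(w)$$

always has maximum norm at most one.

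**Corollary 3.7.** *Use either the wrapped update in the regime of Theorem 3.3, with $A=K^{-(M-1)/d+o(1)}$, or the plain update in the regime of Theorem 3.6, with $A=\kappa^{-(1+o(1))M/d}$. In each case below, a joint order with the stated guarantee exists with probability $1-o(1)$.*

*(i) Suppose that $a_{m,k}(w)$ does not depend on $w$, that $\mathcal L_\lambda(w_0)-\inf\mathcal L_\lambda\le\Delta$, and that $\alpha\le1/(2L)$. For the wrapped update, also suppose $\|\nabla\mathcal L_\lambda\|_2\le F$ and $\alpha\le h/(4L(F+1))$, and take $c_0=\nabla\mathcal L_\lambda(w_0)$ and $c_s=\hat g_{s-1}$. Then, over $T$ epochs,*

$$\frac1{KT}\sum_{s<KT}\|\nabla\mathcal L_\lambda(w_s)\|_2^2\le\frac{4\Delta}{\alpha KT}+2d\alpha^2L^2A^2 .$$

*(ii) Suppose that each $\ell^0_{m,k}$ is $\mu$-strongly convex, with $\mu$ and $L$ fixed. Let $w^*$ minimize $\mathcal L_\lambda$ and take $\alpha=1/L$. For the wrapped update, take $c_s=0$ and suppose $\|w_0-w^*\|_2\le h/(4L)$. Then every iterate satisfies*

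$$\|w_s-w^*\|_2\le(1-\mu/L)^s\|w_0-w^*\|_2+2\sqrt d\,A/\mu .$$

Proof is in Appendix A.4. Part (i) also bounds the usual measure of Pareto stationarity, and the point $w^*$ in part (ii) is Pareto optimal.

## 4 CONCLUSION

On smoothed data in fixed dimension, the number of jointly ordered objectives enters the exponent of the balancing error. We determined this exponent for the wrapped update at every fixed $M\ge3$, and for the plain update at large $M$. We have not shown how to find these orders efficiently, and we have not treated dynamic weights. The plain update with fixed $M$ and identically distributed rows also remains open.

## REFERENCES

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.

Anonymous. Joint gradient balancing for data ordering in finite-sum multi-objective optimization. Manuscript.

B. Balle, J. Bell, A. Gascón, and K. Nissim. Private summation in the multi-message shuffle model. *CCS*, 2020.

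I. Bárány. A matrix version of the Steinitz lemma. *J. Reine Angew. Math.*, 2024.

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

A. F. Cooper et al. Coordinating distributed example orders for provably accelerated training. *NeurIPS*, 2023.

K. Costello. Balancing Gaussian vectors. *Israel J. Math.*, 2009.

S. Eberhard, F. Manners, and R. Mrazović. Additive triples of bijections, or the toroidal semiqueens problem. *J. Eur. Math. Soc.*, 2019.

K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 2021.

V. Grinberg and S. Sevastyanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 2006.

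A. Johansson, J. Kahn, and V. Vu. Factors in random graphs. *Random Structures & Algorithms*, 2008.

N. Karmarkar, R. Karp, G. Lueker, and A. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 1986.

Y. Kim, J. Cha, and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126, 2025.

Y. Lu and C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. *ICML*, 2020.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.

A. Müyesser and A. Pokrovskiy. A random Hall–Paige conjecture. *Invent. Math.*, 2025.

T. Oertel, J. Paat, and R. Weismantel. A colorful Steinitz lemma with application to block-structured integer programs. *Math. Program.*, 2024.

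OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, 2026.

D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.

S. Zhou et al. On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*, 2022.

## A PROOFS

### A.1 Proof of Theorem 3.3

**Lower bounds.** A unimodal density $\varphi$ satisfies $\sum_j\varphi(y+jh)\le1/h+\max\varphi$. Hence a Gaussian vector $Y$ with independent coordinates of standard deviation at least $h$ satisfies

$$\Pr(\|[Y]_h\|_\infty\le\delta)\le(3\delta/h)^d.\tag{2}$$

This applies to all Gaussian vectors in the next three paragraphs when $K$ is large. Note also that $\|[e_k]_h\|_\infty\le2A_h$ for every $k$.

For (a), all shared orders have the same multiset of noises as the identity order. For that order, the differences $e_{2j}-e_{2j-1}$ are independent. By (2), with high probability one of them is at distance at least $h/4$ from $h\mathbb Z^d$. Then some $\|[e_k]_h\|_\infty\ge h/8$.

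For (b), condition on the seed and on rows $2,\dots,M$. Then $e_1$ is one of $K$ specified Gaussian vectors, so $\Pr(A_h\le\delta)\le K(3\delta/h)^d$.

For (c), position $(1,1)$ lies in $K^{M-1}$ tuples, so $\Pr(\min_\pi A_h\le\delta)\le K^{M-1}(6\delta/h)^d$.

**Upper bound.** Let $V=[M]\times[K]$. For $v=(m,k)$, let $y_v$ be $\lambda_mx_{m,k}$ minus the average of these vectors over $V$. Then $\sum_vy_v=0$, and the noise of a tuple is the sum of its $y_v$.

We first show that $y \bmod h$ is nearly uniform on the zero-sum subtorus of $(\mathbb R^d/h\mathbb Z^d)^V$. The characters of this subtorus are the vectors $\chi\in(\mathbb Z^d)^V$ modulo constants. The Fourier coefficient at $\chi$ has modulus at most $\exp(-2\pi^2\|\chi-\bar\chi\|_2^2\log^2K)$, where $\bar\chi$ is the average over $V$. Choose representatives with $\|\bar\chi\|_\infty\le1/2$, so that $\|\chi-\bar\chi\|_2\ge\|\chi\|_2/2$. The nontrivial coefficients have total modulus at most

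$$\Big(\sum_{j\in\mathbb Z}e^{-j^2\log^2K}\Big)^{MKd}-1=o(1).$$

This bounds the total variation distance from the uniform law.

Enumerate $V$ as $v_1,\dots,v_{MK}$ and put $s_i=\sum_{j\le i}y_{v_j}$. Define

$$N=\Big\lfloor\big(K^{M-1}e^{-(\log K)^{2/3}}\big)^{1/d}\Big\rfloor,\qquad q_{v_i}=\lfloor Ns_i/h\rfloor-\lfloor Ns_{i-1}/h\rfloor\in\mathbb Z^d .$$

Then $\sum_vq_v=0$ and $\|y_v-hq_v/N\|_\infty<h/N$. Under the uniform law, $s_1,\dots,s_{MK-1}$ are independent and uniform modulo $h$. Thus $q \bmod N$ is a uniform zero-sum labeling by $\mathbb Z_N^d$, and Theorem 3.4 supplies a partition into zero-sum tuples.

The wrapped noise of such a tuple is the sum of its vectors $y_v-hq_v/N$, whose norm is below $Mh/N<h/2$. These $K$ wrapped noises sum to zero. In any norm on $\mathbb R^d$, a zero-sum family in the unit ball has an order with all prefix sums of norm at most $d$ (Grinberg & Sevastyanov, 1980). Ordering the tuples in this way gives $A_h\le dMh/N$. □

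### A.2 Proof of Theorem 3.4

Here and in Lemmas A.1–A.3, $K$ is large and $C$ denotes constants depending only on $M$. Set

$$D=e^{(\log K)^{2/3}},\qquad\zeta=D^{-1/3},\qquad J=\lfloor\gamma K\rfloor,$$

where $\gamma=\gamma(M)\in(0,1/3)$ is the small constant chosen in Lemma A.3.

Let $q_v$, $v\in V=[M]\times[K]$, be the labels. For a tuple $e$, put

$$\psi_e=n\,\mathbf 1\Big[\sum_{v\in e}q_v=0\Big]-1,\qquad w_e=K^{1-M}\psi_e .$$

A *matching* $Q$ is a set of disjoint tuples, and $V(Q)$ is their union. A uniform partition $P$ of $V$ into tuples contains a given matching of size $j$ with probability $c_j=((K-j)!/K!)^{M-1}$. For $S\subseteq V$, define

$$Z_j(S)=c_j\sum_{|Q|=j,\ V(Q)\supseteq S}\ \prod_{e\in Q}\psi_e .$$

A zero-sum partition exists exactly when

$$\rho=\mathbb E_P\prod_{e\in P}(1+\psi_e)=\sum_{j=0}^KZ_j(\emptyset)$$

is nonzero. We compare $\rho/n$ with the truncated sum $Z=\sum_{j\le J}Z_j(\emptyset)$.

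By Lemma A.2 and Markov's inequality, with probability $1-e^{-\Omega(K)}$,

$$|\rho/n-Z|\le\gamma^{J/3}\quad\text{and}\quad\Big(\sum_SZ_J(S)^2\Big)^{1/2}\le2^{MJ}\gamma^{J/3}.\tag{3}$$

Lemmas A.1 and A.3 then give $|Z|\ge e^{-o(K)}$ with probability $1-K^{-\omega(1)}$. This exceeds $\gamma^{J/3}$, so $\rho\ne0$. □

### A.3 Proof of Theorem 3.6

Here and in Lemma A.4, constants depend only on $d$ and $\sigma$. Let $H=\{y\in(\mathbb R^d)^K:\sum_ky_k=0\}$, with coordinates $y_1,\dots,y_{K-1}$. The *output* of an order of some rows is the vector $\big(\sum_m(x_{m,\pi^m(k)}-\bar x_m)\big)_k\in H$, summed over those rows. Note that $\kappa\ge\max(2,K/e)$.

**Lower bounds.** The output of a fixed joint order has density at most $C^{(K-1)d}$. Therefore

$$\Pr\big(\min_\pi A\le\delta\big)\le(K!)^M(CM\delta)^{(K-1)d},$$

which is $o(1)$ for $\delta=\kappa^{-M/d}/M^2$. For a separate rule, the conditioning used in Appendix A.1 gives $\Pr(A\le\delta)\le K(CM\delta)^d$.

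**Setup for the upper bound.** Put $R=C\sqrt{M\log(MK)}$ with $C$ large, and let $\varepsilon=(MK)^{-6}$ and $\mathcal B=\{y\in H:\|y\|_\infty\le R\}$. Reserve $o(M)$ rows and condition on their values, assuming the conclusion of Lemma A.4. For every $y\in\mathcal B$, we can measurably choose $y^*$ such that $\|y^*-y\|_\infty\le\varepsilon$ and $-y^*$ is an output of the reserved rows.

Let $U(P)$ be the output of an order $P$ of the remaining $M_1=(1-o(1))M$ rows. Let $\mathcal P$ consist of the orders with $\|\mathbb EU(P)\|_\infty\le R/2$. By Hoeffding's inequality, these form a $1-o(1)$ fraction of all orders. Set

$$n=\Big\lfloor\frac{\kappa^{M_1-2}}{MK}\Big\rfloor,\qquad\delta=n^{-1/d},\qquad\phi(u)=\delta^{-(K-1)d}\int_{\mathcal B}\mathbf 1\Big[\max_{k<K}\|u_k-y^*_k\|_\infty\le\frac\delta2\Big]\,dy .$$

Then $K\delta=\kappa^{-(1+o(1))M/d}\le\varepsilon$. Let $W$ be the average of $\phi(U(P))$ over $\mathcal P$. If $W>0$, some joint order has $A\le K\delta$.

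**A covariance bound.** Given $P$ and $P'$, form a bipartite multigraph. Its left nodes are the steps of $P$, its right nodes are the steps of $P'$, and each table entry is an edge between the two steps that use it. Let it have $c$ components. In each component, the sum of $U(P)$ over the left nodes equals the sum of $U(P')$ over the right nodes.

Delete left node $K$, and delete one right node in each component, including right node $K$. Let $Y$ be the Gaussian vector of the remaining $2K-1-c$ outputs. We claim that its covariance is at least $\sigma^2I/(32K^3)$.

It suffices to take $d=1$. Consider $\sum_k\alpha_kU(P)_k-\sum_l\beta_lU(P')_l$, with zero coefficients at deleted nodes. Its variance is $\sigma^2s^2$, where

$$s^2=\sum_{\text{edges }kl}(\alpha_k-\beta_l-\tau)^2,\qquad\tau=\bar\alpha-\bar\beta .$$

Following paths to deleted right nodes shows that every $\alpha_k$ and every $\beta_l+\tau$ is within $2Ks$ of $\tau$. Since $\alpha_K=0$, all coefficients have modulus at most $4Ks$. This proves the claim.

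It follows that, within distance $3R$ of the mean, a displacement of size $2\varepsilon$ changes the log-density of $Y$ by $O(K^4R\varepsilon)=o(1)$. Both distances are in the maximum norm. The same holds for $U(P)$.

**Moments.** The preceding estimate gives, uniformly over $\mathcal P$,

$$\mathbb E\phi(U(P))=(1+o(1))\Pr(U(P)\in\mathcal B)=1+o(1).$$

Expand $\mathbb E[\phi(U(P))\phi(U(P'))]$ as an integral over $(y,\tilde y)\in\mathcal B^2$. For each pair, $Y$ must lie in a cube of volume $\delta^{(2K-1-c)d}$. On that cube, its density is $1+o(1)$ times its density at the undeleted coordinates of $(y,\tilde y)$. Moreover, the component identities confine each of the $c-1$ other free coordinates of $\tilde y$ to a cube of side $O(K\varepsilon)<1$. Integrating gives

$$\mathbb E[\phi(U(P))\phi(U(P'))]\le(1+o(1))\,\delta^{-(c-1)d}=(1+o(1))\,n^{c-1}.$$

Now take $P$ and $P'$ uniform over all orders. The number $n^c$ counts colorings of the nodes by $n$ colors that are constant on components. Let $\mathbf k$ list the color multiplicities on one side. There are $\binom K{\mathbf k}^2$ colorings with these multiplicities on both sides, and each row respects a given one with probability $\binom K{\mathbf k}^{-1}$.

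At most $n^sK^{s-1}$ lists $\mathbf k$ have $s$ positive entries. For these, $\binom K{\mathbf k}\ge K!/(K-s+1)!\ge\kappa^{s-1}$. Hence

$$\mathbb E\,n^{c-1}=\frac1n\sum_{\mathbf k}\binom K{\mathbf k}^{2-M_1}\le\sum_{s\ge1}\big(nK\kappa^{2-M_1}\big)^{s-1}=1+o(1).$$

Thus $\Pr(W>0)\ge(\mathbb EW)^2/\mathbb EW^2=1-o(1)$. □

### A.4 Proof of Corollary 3.7

Let $r_s$ be the noise $e_k$ of the current step for the plain update, and $[e_k]_h$ for the wrapped update. Then $\|r_s\|_2\le2\sqrt dA$. In the wrapped case, $A=o(h)$.

(i) We have $\hat g_s=\nabla\mathcal L_\lambda(w_s)+r_s$. For the wrapped update this follows by induction, because

$$\|\nabla\mathcal L_\lambda(w_s)+r_s-c_s\|_\infty\le L\alpha(F+1)+4A<h/2 .$$

The $r_s$ sum to zero over an epoch. In the wrapped case, this holds because their sum lies in $h\mathbb Z^d$ and has norm below $h$. Hence $\tilde w_s=w_s+\alpha\sum_{i<s}r_i$ stays within $\alpha\sqrt dA$ of $w_s$, and $\tilde w_{s+1}=\tilde w_s-\alpha\nabla\mathcal L_\lambda(w_s)$. Smoothness and the inequality $2\langle a,b\rangle\ge\|b\|_2^2-\|a-b\|_2^2$ give

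$$\mathcal L_\lambda(\tilde w_{s+1})\le\mathcal L_\lambda(\tilde w_s)-\frac\alpha4\|\nabla\mathcal L_\lambda(w_s)\|_2^2+\frac12d\alpha^3L^2A^2 .$$

Summing over $s$ proves (i).

(ii) Use the table $a_{m,k}(w^*)+\sigma g_{m,k}$. The point $w^*$ depends only on the Gaussian row means, which are independent of the centered rows. The theorems therefore apply conditionally on those means.

Let $f_k$ be the weighted loss of step $k$. Then $\hat g_s=\nabla f_k(w_s)-\nabla f_k(w^*)+r_s$. For the wrapped update, this identity holds as long as $\|w_s-w^*\|_2\le h/(4L)$. Strong convexity gives

$$\|w_{s+1}-w^*\|_2\le(1-\mu/L)\|w_s-w^*\|_2+2\sqrt dA/L .$$

Since $A=o(h)$, the wrapped iterates stay in that ball. Iterating proves (ii). □

### A.5 Technical Lemmas

Lemmas A.1–A.3 use the notation of Appendix A.2. Define a symmetric $V\times V$ matrix by $B_{vy}=\sum_{e\ni v,y}w_e$ for $v\ne y$, and $B_{vv}=0$.

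**Lemma A.1.** *With probability $1-K^{-\omega(1)}$,*

$$\Big|\sum_{e\ni v}w_e\Big|\le\zeta\ \text{ for all }v,\qquad\|B\|_{2\to2}\le\zeta.\tag{4}$$

*Proof.* We may take the labels independent, since conditioning multiplies probabilities by at most $n\le K^M$.

Let $R_j$ be the largest number of ways to obtain a given sum by choosing one label from each of $j$ given rows. Thus $R_0=1$. Conditional on $j-1$ rows, such a count is a sum of $K$ independent terms, with total mean $K^j/n$. Each term is a count for those $j-1$ rows. Chernoff's inequality and a union bound give $R_j\le2K^j/n+CR_{j-1}\log^2K$ with probability $1-K^{-\omega(1)}$. Consequently,

$$nK^{1-M}R_{M-2}\le b:=D^{-0.9}.$$

Condition on all rows except row $r$, assuming this bound for the exposed rows. For $v$ outside row $r$, we have $\sum_{e\ni v}w_e=\sum_z(X_z-\mathbb EX_z)$, where $z$ runs over row $r$. Here $X_z$ is $nK^{1-M}$ times the number of zero-sum tuples containing $v$ and $z$. The $X_z$ are independent, lie in $[0,b]$, and have mean $1/K$. Bernstein's inequality gives the first assertion.

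Next consider the block of $B$ for two rows, and let $r$ be a third row. The block is $\sum_z(G_z-\mathbb EG_z)$, where $G_z(v,y)$ is $nK^{1-M}$ times the number of zero-sum tuples containing $v,y,z$. The $G_z$ are independent and nonnegative. Their row and column sums are at most $b$, and their entries have mean $K^{-2}$. So $\|G_z\|\le b$, and both $\sum_z\mathbb EG_zG_z^\top$ and $\sum_z\mathbb EG_z^\top G_z$ have row sums, and hence norms, at most $b$.

The matrix Bernstein inequality (Tropp, 2012) applies to independent centered $K\times K$ summands of norm at most $2b$ and variance parameter at most $b$. It bounds the probability that their sum has norm above $t$ by $2K\exp(-t^2/(2b+4bt/3))$. Take $t=\zeta/M$. □

**Lemma A.2.** *We have $\mathbb E(\rho/n-Z)^2\le\gamma^Je^{o(K)}$ and $\mathbb E\sum_SZ_J(S)^2\le2^{MJ}\gamma^Je^{o(K)}$.*

*Proof.* Call a character $\chi\in\hat\Gamma^V$ *balanced of type* $\mathbf k=(k_a)_{a\in\hat\Gamma}$ if every row contains each $a$ exactly $k_a$ times. There are $\binom K{\mathbf k}^M$ such characters. Each is constant on all tuples of a uniform partition with probability $\binom K{\mathbf k}^{1-M}$. Expanding each $\psi_e$ into nontrivial characters of $\Gamma$ gives

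$$Z_j(S)=\sum_{\substack{\chi\text{ balanced},\ k_0=K-j\\ \operatorname{supp}\chi\supseteq S}}\binom K{\mathbf k}^{1-M}\chi(q).$$

On zero-sum labelings, two characters agree if they differ by a constant element of $\hat\Gamma$. Otherwise they are orthogonal. Each class has $n$ members with the same coefficient, so $\rho/n$ counts each balanced class once.

Since $J<K/2$, the sum $Z$ counts exactly once each class with $\max_ak_a\ge K-J$. Also, the characters in $Z_J(S)$ lie in distinct classes and have supports of size $MJ$. By orthogonality, both claims follow from

$$\Theta:=\sum_{\mathbf k:\ \max_ak_a\le K-J}\binom K{\mathbf k}^{2-M}\le\gamma^Je^{o(K)}.$$

Suppose $\mathbf k$ has $s$ positive entries. They can be divided into two groups, each with total at least $J$. If some entry is at least $J$, take it alone. Otherwise, collect entries until their total lies in $[J,2J)$.

A multinomial coefficient with total $j$ and $r$ positive entries is at least $j!/(j-r+1)!\ge(j/e)^{r-1}$. Hence $\binom K{\mathbf k}\ge\binom KJ(J/e)^{s-2}$. The number of such types is at most $\binom ns\binom Ks\le(nK)^s/(s!)^2$.

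Put $x=nK(e/J)^{M-2}=O(K^2/D)$. Since $M\ge3$,

$$\Theta\le\binom KJ^{-1}K^{2M}\sum_s\frac{x^s}{(s!)^2}\le\gamma^JK^{2M}e^{2\sqrt x}=\gamma^Je^{o(K)}.\qquad\square$$

**Lemma A.3.** *If $\gamma=\gamma(M)$ is small enough and $K$ is large, then (4) and the second inequality in (3) imply*

$$|Z|\ge\exp\big(-K\zeta^{1/(4M)}\big)-2^{-J}.$$

*Proof.* The argument is deterministic. We interpolate from $1$ to $Z$ and show that the derivative is small relative to the current value. Since $|w_e|\le w_e+2K^{1-M}$, (4) gives $\sum_{e\ni v}|w_e|\le3$ and $\sum_e|w_e|\le3K$.

**Step 1: a recursion.** For $t\in[0,1]$, define the set functions

$$u=\sum_{j\le J}t^jZ_j,\qquad\tilde u=\sum_{j<J}t^j(1-j/K)^{1-M}Z_j .$$

Let $v\in S$. A matching that covers $S$ consists of a unique tuple $e\ni v$ and a matching $Q$ that covers $S\setminus e$ and avoids $e$. The indicator that $Q$ avoids $e$ is $\sum_{I\subseteq e}(-1)^{|I|}\mathbf 1[I\subseteq V(Q)]$. Since $c_{j+1}=(K-j)^{1-M}c_j$,

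$$u(S)=t\sum_{e\ni v}w_e\sum_{I\subseteq e}(-1)^{|I|}\,\tilde u\big((S\setminus e)\cup I\big).\tag{5}$$

**Step 2: a norm.** Set

$$p=\sqrt{\log K},\qquad\beta_i=\max(i/K,\zeta),\qquad\omega_i=\prod_{l=1}^i\beta_l^{1/(4M)},\qquad\eta=(M\gamma)^{1/(4M)}.$$

This choice of $p$ ensures that $\zeta^{1/p}\to0$ and $K^{1/p}=\zeta^{-o(1)}$. For a function $f$ that vanishes on sets larger than $MJ$, define

$$|f|_i=\Big(\sum_{|S|=i}|f(S)|^p\Big)^{1/p},\qquad\|f\|=\max_{0\le i\le MJ}\frac{|f|_i}{\omega_i}.$$

In this range, consecutive weights have ratio at most $\eta$. Also $1/\omega_{MJ}\le(eK/(MJ))^{J/4}\le\gamma^{-J/4}$. So (3) gives $\|Z_J\|\le(2^M\gamma^{1/12})^J\le2^{-J}$ for small $\gamma$.

Let $V_1$ be the first row, and define

$$(\mathcal Nf)(S)=|S\cap V_1|\,f(S)+\sum_{y\in V_1\setminus S}f(S\cup\{y\}).$$

A matching of size $j$ covers $j$ positions of $V_1$, so $\mathcal NZ_j=jZ_j$. Jensen's inequality gives $|\mathcal Nf/K|_i\le(i/K)|f|_i+|f|_{i+1}$. Thus $\mathcal N/K$ has operator norm at most $M\gamma+\eta\le1/2$. Since $(\mathrm{Id}-\mathcal N/K)^{M-1}\tilde u=u-t^JZ_J$,

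$$\|\tilde u\|\le2^M\big(\|u\|+2^{-J}\big).\tag{6}$$

**Step 3: choosing $v$.** Fix $1\le i\le MJ$. For $|S|=i$,

$$\sum_{v\in S}\ \sum_{e\ni v,\ |e\cap S|\ge2}|w_e|\le\sum_{v,y\in S}\Big(B_{vy}+\frac2K\Big)\le3\beta_i\,i .$$

Call $(S,v)$ *good* if the inner sum on the left is at most $6\beta_i$. At least half of the elements of each $S$ give good pairs. For a function $X(S,v)$, put

$$\langle X\rangle=\Big(\frac1i\sum_{(S,v)\text{ good},\ |S|=i}|X(S,v)|^p\Big)^{1/p}.$$

Then $|u|_i\le2\langle u\rangle$.

Write $S^-=S\setminus\{v\}$. Let $f_{S^-}(y)=\tilde u(S^-\cup\{y\})$ for $y\notin S^-$, and let it be zero on $S^-$. For every $e\ni v$, put

$$\Lambda_e=\tilde u(S^-)-\tilde u(S)-\sum_{y\in e\setminus\{v\}}f_{S^-}(y).$$

When $e\cap S=\{v\}$, this is the part of the inner sum in (5) with $|I|\le1$. Therefore $u(S)=t(X_1+X_2+X_3)$, where

$$\begin{aligned}
X_1&=\sum_{e\ni v}w_e\Lambda_e=\Big(\sum_{e\ni v}w_e\Big)\big(\tilde u(S^-)-\tilde u(S)\big)-(Bf_{S^-})(v),\\
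X_2&=\sum_{e\cap S=\{v\}}w_e\sum_{I\subseteq e,\ |I|\ge2}(-1)^{|I|}\,\tilde u(S^-\cup I),\\
X_3&=\sum_{e\ni v,\ |e\cap S|\ge2}w_e\Big(\sum_{I\subseteq e}(-1)^{|I|}\,\tilde u\big((S\setminus e)\cup I\big)-\Lambda_e\Big).
\end{aligned}$$

**Step 4: bounding the three terms.**

*The term $X_1$.* We have $\|B\|_{\infty\to\infty}\le3M$. Riesz–Thorin interpolation with (4) gives $\|B\|_{p\to p}\le3M\zeta^{2/p}=o(1)$. Also $\sum_{|S^-|=i-1}\|f_{S^-}\|_p^p=i\,|\tilde u|_i^p$. Using $\omega_{i-1}\le\zeta^{-1/(4M)}\omega_i$, we obtain

$$\langle X_1\rangle\le\zeta(MK)^{1/p}|\tilde u|_{i-1}+\big(\zeta+\|B\|_{p\to p}\big)|\tilde u|_i\le o(1)\,\omega_i\|\tilde u\|.$$

*The term $X_2$.* Its coefficients have total modulus at most $C$. By Hölder's inequality,

$$|X_2|^p\le C^{p-1}\sum_{e,I}|w_e|\,|\tilde u(S^-\cup I)|^p .$$

Fix the set $Y=S^-\cup I$, whose size lies in $[i+1,i+M]$. The tuple $e$ meets $Y$ and determines both $I=Y\cap e$ and $S^-=Y\setminus e$. There are at most $M$ choices of $v$. After summing over $(S,v)$, the total weight on $Y$ is therefore at most $3M|Y|\le Ci$. Hence

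$$\langle X_2\rangle\le C\sum_{l=i+1}^{i+M}|\tilde u|_l\le C\eta\,\omega_i\|\tilde u\|.$$

*The term $X_3$.* For a good pair, its coefficients have total modulus at most $C\beta_i$. The terms belonging to $e$ evaluate $\tilde u$ only at sets $Y$ with $Y\triangle S\subseteq e$. For fixed $Y$ and $e$, there are at most $M2^M$ possible pairs $(S,v)$. Hölder's inequality and $\sum_e|w_e|\le3K$ give

$$\langle X_3\rangle\le C\beta_i^{1-1/p}(K/i)^{1/p}\sum_{|l-i|\le M}|\tilde u|_l .$$

For large $K$, we have $p\ge8$ and $(K/i)^{1/p}\le\beta_i^{-1/8}$. The second inequality is immediate if $\beta_i=i/K$, and otherwise follows from $K^{1/p}=\zeta^{-o(1)}$. Since $M/K=o(\zeta)$, we also have $\omega_l\le(\beta_i/2)^{-1/4}\omega_i$ whenever $|l-i|\le M$ and $0\le l\le MJ$. Thus

$$\langle X_3\rangle\le C\beta_i^{1/2}\omega_i\|\tilde u\|\le C\eta\,\omega_i\|\tilde u\|.$$

**Step 5: interpolation.** Choose $\gamma$ small and then $K$ large. The three bounds and (6) give

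$$\frac{|u|_i}{\omega_i}\le\frac t2\big(\|u\|+2^{-J}\big)\qquad(1\le i\le MJ).$$

Write $z(t)=u(\emptyset)$. It follows that $\|u\|\le|z(t)|+2^{-J}$, and then that $|u|_1\le t\omega_1(|z(t)|+2^{-J})$. Since

$$tz'(t)=(\mathcal Nu)(\emptyset)=\sum_{y\in V_1}u(\{y\}),$$

we obtain $|z'(t)|\le K\omega_1(|z(t)|+2^{-J})$ on $(0,1]$. We have $z(0)=1$ and $z(1)=Z$, so Grönwall's inequality gives $|Z|+2^{-J}\ge e^{-K\omega_1}$. Finally, $\omega_1=\zeta^{1/(4M)}$. □

**Lemma A.4.** *In the setting of Appendix A.3, take $M_0=\lceil CR\log^2(MK)\rceil=O(M^{11/12})$ rows, with $C$ large. With probability $1-o(1)$, every point of $\mathcal B$ is within $\varepsilon$ of an output of these rows in the maximum norm.*

*Proof.* **Subset sums.** Put $\theta=\varepsilon/(MK)^2$, and let $r$ be an even integer near $C\log(1/\theta)$. By greedy selection and the hypergeometric tail bound, there are $e^{\Omega(r)}$ subsets of $[r]$ of size $r/2$ with pairwise intersections at most $3r/8$.

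Consider the corresponding sums of $r$ independent $N(0,\sigma^2I_d)$ vectors, and fix a target in $[-1,1]^d$. Each sum is within $\theta$ of the target with probability $p_0=\Theta((\theta/\sqrt r)^d)$. Two distinct sums have correlation in $[0,3/4]$, so both are that close with probability $O(p_0^2)$. The expected number of hits is at least one. By the second-moment inequality, a hit occurs with probability $\Omega(1)$.

If $\|b\|_\infty\le2$, the density of $N(b,2\sigma^2I_d)$ is at least a positive constant times that of $N(0,\sigma^2I_d)$. So $O(r)$ independent vectors of the first kind can be coupled to contain $r$ independent vectors of the second kind with probability at least $1/2$.

Take $O(\log(1/\theta))$ such blocks and apply a union bound over a $\theta$-grid of targets. With probability $1-\theta$, the subset sums of these $O(\log^2(MK))$ vectors approximate all of $[-1,1]^d$ within $2\theta$. Combining $O(R)$ such collections approximates a cube of radius $O(R)$ within $O(R\theta)$, except with probability $O(R\theta)$.

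**Swaps.** By Hoeffding's inequality, there is a deterministic reference order of the rows whose expected output has norm at most $R/2$. Its actual output has norm at most $R$ with high probability.

Take a bounded-degree graph on $[K]$ in which every set $S$ with $|S|\le K/2$ has $\Omega(|S|)$ outgoing edges. Such graphs exist for all $K\ge2$ (see Hoory et al., 2006). By max-flow min-cut in each coordinate, every $y\in H$ with $\|y\|_\infty\le2R$ is the divergence of a flow whose edge values have norm $O(R)$.

Partition the edges into $O(1)$ matchings, and divide the rows equally among them. In a row assigned to a matching, we may swap the two samples along any subset of its edges. A swap on edge $kl$ adds the difference of those samples to step $k$ and subtracts it from step $l$.

For each edge, these differences are independent across rows and have laws $N(b,2\sigma^2I_d)$ with $\|b\|_\infty\le2$. Except with probability $O(KR\theta)=o(1)$, their subset sums approximate every required edge value within $O(R\theta)$. The degrees are bounded, so the resulting output has error $O(R\theta)\le\varepsilon$. □
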